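# A Short Proof of the Convergence Rate of the Permutation Invariant Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-pooling networks are used in off-policy evaluation to model how the neighbours of a region affect its outcome. Their statistical justification is the convergence theorem of Dai et al. (2024). It states that least squares over such networks estimates a $\beta$-smooth permutation invariant function of $N$ vectors in $[0,1]^M$ with squared error $O_p(n^{-2\beta/(MN+2\beta)})$. This paper gives a short, self-contained proof. The inputs are written with a bounded number of digits in a large base, after which the computation reduces to table look-ups, and Newton's identities are the only algebra needed. The rate holds for every design distribution, with all weights trained and with no logarithmic factor. Bounded depth and weights in $[-1,1]$ suffice.

## 1 Introduction

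### 1.1 Background

A subsidy offered in one district of a ride-hailing market also changes revenue in the districts around it. Dai et al. (2024) model this interference by an arbitrary symmetric function of the neighbours' features, and fit it with a network of the form $\psi(\sum_q\varphi(X_q))$. They call the result the permutation invariant estimator (PIE). Their main theoretical result, Theorem 3, gives its convergence rate, and their error bounds for policy evaluation are built on it.

The original argument symmetrizes a localized Taylor expansion and rewrites it as a polynomial in a growing number of features. It decomposes that polynomial with Weyl's polarization theorem and Hilbert's finiteness theorem. It then replaces each product by an approximate multiplication network, propagates the errors, and applies chaining.

Two points are left open there. The number of terms produced by polarization is postulated, and the logarithmic factors in the final bound are discarded. The proof given here avoids polarization and removes the logarithms.

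### 1.2 Related Works

Two lines of research bear on the problem.

#### 1.2.1 Permutation Invariance

Zaheer et al. (2017) introduced the DeepSets architecture and encoded multisets of scalars by their power sums. For vectors one can pool all monomials of degree at most $N$ (see Segol and Lipman, 2020). Wang et al. (2023) study how separately encoded coordinates can be realigned. Han et al. (2022) give error bounds for targets with a bounded gradient, with $\varphi$ and $\psi$ not restricted to networks.

The closest approximation result is that of Siegel et al. (2026). They obtain rates for ReLU DeepSets that are optimal up to logarithmic factors for Hölder exponents at most one, and they leave higher smoothness to future work.

#### 1.2.2 Sharp Rates for ReLU Networks

The usual regression bounds for ReLU networks lose a power of $\log n$ (Schmidt-Hieber, 2020). Ou and Bölcskei (2024) removed this loss for univariate Lipschitz functions.

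Nagler (2026) removed it for every smoothness and dimension, for fully connected networks with any balance of width and depth. His construction stores higher-order differences of Taylor coefficients by bit extraction. It decodes them with a discrete Taylor–Newton recursion, and it joins the rows of the coefficient grid by Hermite interpolation. His networks see the whole input, whereas the outer network of a PIE sees only a sum.

### 1.3 Contributions

We prove Theorem 3 of Dai et al. (2024) without using any of their lemmas or any approximation theorem for networks. The construction has three steps.

1. **Tables.** Each input is rounded to a bounded number of digits in a large base. Any function of a few digits is computed exactly by one hidden layer, so no approximate multiplication is needed.
2. **A dictionary.** At a slightly finer accuracy than usual, the Taylor remainders on the grid cells have few different shapes. Storing each shape once gains exactly the logarithm that estimation costs.
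3. **Guess and check.** Pooled power sums reveal the digits in each position, but not which input each digit came from. There are boundedly many assignments. The outer network tries them all and penalizes those that fail to reproduce the pooled vector.

To our knowledge, step 3 and the resulting sharp rate for ReLU DeepSets of arbitrary integer smoothness are new. The remaining ideas have earlier sources, although we prove what we use.

- Step 2 combines the cache of Yarotsky (2017, Theorem 2), who treated univariate Lipschitz functions, with the counting argument of Kolmogorov and Tikhomirov (1959).
- Digit extraction by steep ramps appears in Yarotsky (2018).
- Repairing cell boundaries by a median is due to Lu et al. (2021). Nagler (2026) uses it with a number of copies linear in the dimension, and also trades large weights for width, as we do.
- The statistical arguments are standard (Györfi et al., 2002; Tsybakov, 2009; Schmidt-Hieber, 2020).

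### 1.4 Paper Outline

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. Appendices A and B contain the whole proof of the main theorem. Appendices C and D prove the companion results.

## 2 The Permutation Invariant Estimator

Let $X=[X_1,\dots,X_N]\in[0,1]^{M\times N}$ have law $P_X$, let $Y$ be a real response, and put $f^*(x)=\mathbb E(Y\mid X=x)$. We observe $n\ge2$ independent copies $(X_{(j)},Y_{(j)})$ of $(X,Y)$. Throughout, $d=MN$.

**Definition 1 (Permutation invariance).** For a permutation $\varPi$ of $\{1,\dots,N\}$, write $\varPi X=[X_{\varPi(1)},\dots,X_{\varPi(N)}]$. A function $f$ is permutation invariant if $f(\varPi X)=f(X)$ for all $\varPi$ and $X$.

With $\sigma(t)=\max(t,0)$ acting entrywise, a network of depth $L$ is a map
$$x\mapsto W_{L+1}\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_{L+1}.$$
Its parameters are the entries of the $W_i$ and $b_i$. Its size is the number of nonzero parameters.

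**Definition 2 (PIE class).** The class $\mathcal F(S,L,B)$ consists of all functions
$$f(X)=\psi\Big(\sum_{q=1}^N\varphi(X_q)\Big)$$
on $[0,1]^{M\times N}$ with $\|f\|_\infty\le J$, where $\varphi$ and $\psi$ are networks of size at most $S$ and depth at most $L$, with parameters in $[-B,B]$. Here $J>0$ is a fixed constant.

This is the class of Dai et al. (2024, Appendix B), with equal budgets for the two networks. A PIE over $\mathcal F$ is any $\widehat f\in\mathcal F$ that minimizes
$$\frac1n\sum_{j=1}^n\{Y_{(j)}-f(X_{(j)})\}^2$$
over $\mathcal F$ to within $1/n$. Exact minimizers are included.

## 3 Theoretical Results

### 3.1 Properties of PIE

We work under the hypotheses of the original theorem.

**Assumption 1 (Permutation invariance).** The function $f^*$ is permutation invariant.

**Assumption 2 (Boundedness).** $|Y|\le J$ and $\|f^*\|_\infty\le J$.

**Assumption 3 (Smoothness).** For an integer $\beta\ge1$, $f^*$ belongs to the Sobolev ball $\mathcal W_J^{\beta,\infty}$ of functions on $[0,1]^{M\times N}$ whose weak derivatives of orders $0,\dots,\beta$ are essentially bounded by $J$. Such functions are identified with their continuous versions.

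At bounded depth, the estimation error over $\mathcal F(S,L,B)$ is $O(S\log n/n)$. The usual approximation rate $S^{-\beta/d}$ would therefore leave a logarithm in the final bound. The first theorem supplies the required improvement.

**Theorem 1 (Approximation rate of PIE).** There are constants $L_0,S_0,C$, depending only on $M,N,\beta,J$, with the following property. For every $S\ge S_0$ and every permutation invariant $f\in\mathcal W_J^{\beta,\infty}$, some $g\in\mathcal F(S,L_0,1)$ satisfies
$$\|g-f\|_\infty\le C\,(S\log S)^{-\beta/d}.$$

The main theorem follows from it.

**Theorem 2 (Convergence rate of PIE; Dai et al., 2024, Theorem 3).** Suppose Assumptions 1–3 hold. Fix $L\ge L_0$ and $B\ge1$, and let $\widehat f$ be a PIE over $\mathcal F(S_n,L,B)$, where
$$S_n=\big\lceil n^{d/(d+2\beta)}/\log n\big\rceil .$$
There is a constant $C$, depending only on $M,N,\beta,J,L,B$, such that for every $P_X$ and every $t>0$, with probability at least $1-2e^{-t}$,
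$$\|\widehat f-f^*\|^2_{L_2(P_X)}\le C\Big(n^{-\frac{2\beta}{MN+2\beta}}+\frac tn\Big).$$
In particular, $\|\widehat f-f^*\|^2_{L_2(P_X)}=O_p\big(n^{-2\beta/(MN+2\beta)}\big)$.

For completeness we also give the matching lower bound. It is a bounded-response version of Theorem 4 of Dai et al. (2024).

**Theorem 3 (Minimax optimality of PIE).** Let $P_X$ have a density bounded above and below by positive constants. There is $c>0$, independent of $n$, such that every estimator $\widetilde f$ satisfies
$$\sup\ \mathbb E\|\widetilde f-f^*\|^2_{L_2(P_X)}\ge c\,n^{-\frac{2\beta}{MN+2\beta}}.$$
The supremum is over the laws of $(X,Y)$ that have marginal $P_X$ and satisfy Assumptions 1–3.

### 3.2 Continuous Targets and the Interference Model

Without smoothness, the same estimator remains consistent.

**Corollary 1 (Universality and consistency).** Suppose Assumptions 1 and 2 hold and $f^*$ is continuous. Fix an integer $\beta\ge1$, and let $L\ge L_0+2$ and $B\ge1$. Then
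$$\inf_{g\in\mathcal F(S,L,B)}\|g-f^*\|_\infty\to0\quad\text{as }S\to\infty,$$
and the estimator of Theorem 2 satisfies $\|\widehat f-f^*\|_{L_2(P_X)}\to0$ in probability.

In the interference model, the outcome also depends on the features $X_0\in[0,1]^M$ of the central region, which are not pooled.

**Corollary 2 (A central region).** Theorems 1 and 2 and Corollary 1 hold, with $M(N+1)$ in place of $MN$, for targets $f^*(X_0,X_1,\dots,X_N)$ that are invariant in the last $N$ columns and for networks of the form
$$\psi\Big(X_0,\ \frac1N\sum_{q=1}^N\varphi(X_q)\Big).$$

Appending the treatment to each feature vector replaces $M$ by $M+1$. This gives the rate in Corollary 1 of Dai et al. (2024).

## 4 Discussion

The proof separates symmetry from smoothness. Lemma 2 below makes no use of permutations, and Lemma 3 makes no use of derivatives. Three remarks delimit the result.

*(i) Choice of budgets.* The original statement does not specify the network budgets. Its argument uses size of order $n^{d/(d+2\beta)}$ and depth of order $\log n$. Both of ours are smaller by a factor of order $\log n$. We do not claim the logarithm-free rate for the larger budgets.

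*(ii) Constants.* The depth and the dimension of the pooled vector in our construction do not grow with $n$. The constants do grow rapidly with $M$, $N$ and $\beta$, which are held fixed as in the original theorem.

*(iii) Computation.* The digit construction only certifies that the class contains a good approximant. The estimator is ordinary least squares over the entire class, and we do not address how to compute it.

# Appendix

## A Definitions and Notation

Constants, including those in $O(\cdot)$, depend only on $M,N,\beta,J$. In Sections B.3 and B.4 they may also depend on $L$ and $B$. We identify $[0,1]^{M\times N}$ with $[0,1]^d$ when convenient. To *clip* a number $y$ is to replace it by $\max\{-J,\min(y,J)\}$.

We use two classical facts.

*Taylor's theorem.* Suppose the weak derivatives of order $\beta$ of $g$ are bounded by $J$ on $[0,1]^d$. Then, for every multi-index $p$ with $|p|<\beta$ and all $v,v'\in[0,1]^d$,
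$$\partial^pg(v')=\sum_{k:\,|p+k|<\beta}\partial^{p+k}g(v)\frac{(v'-v)^k}{k!}+O\big(\|v'-v\|_\infty^{\beta-|p|}\big).\tag{1}$$

*Newton's identities.* The power sums $\sum_{q=1}^Nz_q^k$ for $1\le k\le N$ determine the polynomial $\prod_q(t-z_q)$, and hence the multiset $\{z_1,\dots,z_N\}$.

## B Proof of Theorems 1 and 2

### B.1 Error Decomposition

Write $\mathcal F=\mathcal F(S_n,L,B)$. For $g\in\mathcal F$, let
$$U_g=\{Y-g(X)\}^2-\{Y-f^*(X)\}^2 .$$
Its expectation is $\mathcal E(g)=\|g-f^*\|^2_{L_2(P_X)}$. Denote its sample mean by $\mathcal E_n(g)$. For any fixed $f_n\in\mathcal F$ we have $\mathcal E_n(\widehat f)\le\mathcal E_n(f_n)+1/n$, and therefore
$$\mathcal E(\widehat f)\le3\mathcal E(f_n)+\sup_{g\in\mathcal F}\{\mathcal E(g)-2\mathcal E_n(g)\}+\{2\mathcal E_n(f_n)-3\mathcal E(f_n)\}+\frac2n.\tag{2}$$
Section B.2 controls the first term, and Section B.3 controls the next two.

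### B.2 Approximation Error

Fix the constants
$$\ell=\beta+1,\qquad r=\ell d,\qquad T=\ell\beta+1,\qquad\delta=\frac1{2d+1}.$$
They satisfy $r\ge\max(N,\beta,d+1)$ and $T>\ell$. The growing parameter is an integer base $A$, which we take larger than a suitable constant. Put
$$h=A^{-\ell},\qquad\epsilon=(A^r\log A)^{-\beta/d}=h^\beta(\log A)^{-\beta/d},$$
so that $A^{-T}=h^\beta/A=O(\epsilon)$.

A *digit* is an element of $\mathcal D=\{0,\dots,A-1\}$. A string $z\in\mathcal D^T$ represents the number $[z]=\sum_{t=1}^Tz_tA^{-t}$. A matrix $w\in\mathcal D^{MT\times N}$ has $M$ strings stacked in each column $w_q$, and so represents a point $[w]\in[0,1)^{M\times N}$.

**Definition 3 (Cheap map).** A map with $O(1)$ real inputs and outputs is *cheap* if it agrees, on its domain, with a network of depth $O(1)$ and size $O(A^r)$ whose parameters have magnitude at most $A^{O(1)}$.

Absolute values, maxima, minima and affine maps with coefficients of magnitude at most $A^{O(1)}$ are cheap. Composing $O(1)$ cheap maps, or running them side by side, again gives a cheap map. Indeed, the identity $y=\sigma(y)-\sigma(-y)$ joins two networks with one extra layer while at most doubling their total size. The same identity equalizes depths.

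**Lemma 1 (Tables and digits).**

(a) Call a map a *table* if it has $O(1)$ inputs and outputs, all of magnitude at most $A^{O(1)}$, and its domain consists of at most $A^r$ integer vectors. Every table is cheap.

(b) On the set of $y\in[0,A^T)$ with fractional part at most $1-\delta$, the map from $y$ to the $T$ base-$A$ digits of $\lfloor y\rfloor$ is cheap.

*Proof.* (a) Let the integer $K\le A^{O(1)}$ bound the inputs. The linear form $t=\sum_i(2K+1)^{i-1}x_i$ sends the points of the domain to distinct integers $t_1<\dots<t_e$. If $y_i$ is the output required at $t_i$, use
$$y_1+\sum_{i<e}\frac{y_{i+1}-y_i}{t_{i+1}-t_i}\{\sigma(t-t_i)-\sigma(t-t_{i+1})\}.$$

(b) Let $\rho(t)=\sigma(t/\delta+1)-\sigma(t/\delta)$. For $y$ in the stated set and any integer $k$, the value $\rho(y-k)$ is $1$ if $y\ge k$ and $0$ otherwise. The leading digit is therefore $\sum_{k=1}^{A-1}\rho(y-kA^{T-1})$. Subtract $A^{T-1}$ times this digit from $y$, which preserves the fractional part, and repeat with $T-1$ in place of $T$. ∎

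The next lemma evaluates a smooth function from the digits of its argument.

**Lemma 2 (Dictionary).** For every $f\in\mathcal W_J^{\beta,\infty}$ there is a cheap map $G:\mathcal D^{MT\times N}\to[-J,J]$ with $G(w)=f([w])+O(\epsilon)$ for all $w$.

*Proof.* Write $[w]=a+hu$, where the corner $a$ keeps the first $\ell$ digits of each coordinate and $u\in[0,1)^d$ is represented by the remaining digits. A corner is specified by $r$ digits. Define $g_a$ on $[0,1]^d$ by
$$f(a+hu)=\sum_{|p|<\beta}c_p(a)u^p+h^\beta g_a(u),\qquad c_p(a)=\frac{h^{|p|}\partial^pf(a)}{p!}\in[-J,J].\tag{3}$$
The derivatives of $g_a$ of order less than $\beta$ vanish at $0$, and those of order $\beta$ are bounded by $J$. Hence $g_a$ is bounded and Lipschitz, both with constant $O(1)$.

**The polynomial in (3).** For each $p$, a table indexed by $a$ returns a string $z_p\in\mathcal D^T$ with
$$|J(2[z_p]-1)-c_p(a)|\le2JA^{-T}.$$
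Replacing $c_p(a)$ by $J(2[z_p]-1)$ changes the sum in (3) by $O(\epsilon)$. The new sum is a polynomial of degree at most $\beta$, with bounded coefficients, in the $O(1)$ digits of $u$ and of the $z_p$. Each monomial involves at most $\beta\le r$ digits and is therefore a table. So the new sum is cheap.

**The remainder in (3).** For an integer $m\ge1$, define the *type* of $a$ to be the list of integers
$$\big\lfloor m^{\beta-|p|}\partial^pg_a(v)\big\rfloor,\qquad|p|<\beta,\quad v\in\{0,\tfrac1m,\dots,\tfrac{m-1}m\}^d.$$
For any $v'\in[0,1]^d$ with $\|v'-v\|_\infty\le1/m$, formula (1) gives
$$m^{\beta-|p|}\partial^pg_a(v')=\sum_{k:\,|p+k|<\beta}\big\lfloor m^{\beta-|p+k|}\partial^{p+k}g_a(v)\big\rfloor\frac{\{m(v'-v)\}^k}{k!}+O(1).\tag{4}$$
This has two consequences.

- There are at most $C_0^{m^d}$ types, for a constant $C_0\ge2$. To see this, visit the $m^d$ grid points along a path that starts at $0$ and moves between neighbours. The entries at $0$ vanish. By (4), the entries at each point leave $O(1)$ possibilities for those at the next.
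- If $a$ and $a'$ have the same type, then $\|g_a-g_{a'}\|_\infty=O(m^{-\beta})$. This follows from (4) with $p=0$.

Take $m=\lfloor(\log A/\log C_0)^{1/d}\rfloor$. There are then at most $A$ types, so we can label the type of $a$ by a single digit $j(a)$. For each label $j$ in use, let $g^{(j)}$ be one remainder of that type. Let $\bar u$ keep only the first digit of each coordinate of $u$. Then
$$h^\beta g_a(u)=h^\beta g^{(j(a))}(\bar u)+O\big(h^\beta m^{-\beta}+h^\beta/A\big)=h^\beta g^{(j(a))}(\bar u)+O(\epsilon).$$
The map $a\mapsto j(a)$ is a table on $r$ digits. The map $(j,\bar u)\mapsto h^\beta g^{(j)}(\bar u)$ is a table on $d+1\le r$ digits.

Adding the two parts and clipping gives $G$. Clipping does not increase the error, because $|f|\le J$. ∎

We now pass a cheap map through the sum. Let $\mu(w_q)$ be the vector of all monomials of degree at most $N$ in the entries of the column $w_q$, and put
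$$\Phi(w)=\sum_{q=1}^N\mu(w_q).$$
There are $O(1)$ such monomials, and each is a table on at most $N\le r$ digits. Thus $\mu$ and $\Phi$ are cheap.

**Lemma 3 (Guess and check).** For every cheap $G:\mathcal D^{MT\times N}\to[-J,J]$ there is a cheap map $H$ such that
$$H(\Phi(w))=\max_{\varPi}G(\varPi w)\qquad\text{for all }w\in\mathcal D^{MT\times N}.$$

*Proof.* For any $\theta\in\mathbb R^{MT}$ and $k\le N$, the power sum $\sum_q(\theta^\top w_q)^k$ is a linear function of $\Phi(w)$. By Newton's identities, $\Phi(w)$ determines the multiset $\{\theta^\top w_q\}_q$. For $\theta=(1,A,\dots,A^{MT-1})^\top$, the number $\theta^\top w_q$ determines $w_q$. Hence
$$\Phi(w')=\Phi(w)\iff w'=\varPi w\ \text{ for some }\varPi.\tag{5}$$

The first $N$ power sums of any one row of $w$ are coordinates of $s=\Phi(w)$. Together they take at most $A^N\le A^r$ values, and they determine the sorted row. So each sorted row is obtained from $s$ by a table.

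Permuting the $MT$ sorted rows independently produces $(N!)^{MT}=O(1)$ candidate matrices $w^{(k)}\in\mathcal D^{MT\times N}$. Each is a cheap function of $s$, and every $\varPi w$ is among them. The map
$$H(s)=\max_k\Big\{G(w^{(k)})-2J\,\big\|\Phi(w^{(k)})-s\big\|_1\Big\}$$
is therefore cheap. By (5), a candidate of the form $\varPi w$ scores $G(\varPi w)\ge-J$. Any other candidate scores at most $J-2J=-J$, because $\Phi$ is integer valued. ∎

**Proof of Theorem 1.** Take $G$ from Lemma 2 and $H$ from Lemma 3. Since $f$ is permutation invariant,
$$H(\Phi(w))=f([w])+O(\epsilon)\qquad\text{for all }w.\tag{6}$$
From now on, each cheap map stands for a network that realizes it, and so is defined everywhere.

For $i=0,\dots,2d$ and $x\in[0,1]$, put $y_i(x)=(A^T-1)x+i\delta$. Then $y_i(x)\in[0,A^T)$ and $|A^{-T}\lfloor y_i(x)\rfloor-x|\le2A^{-T}$. Let $\varphi_i$ apply $y_i$ and the digit map of Lemma 1(b) to each entry of $X_q$, and then apply $\mu$. Define
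$$g(X)=\operatorname{clip}\ \operatorname*{median}_{0\le i\le2d}\ H\Big(\sum_{q=1}^N\varphi_i(X_q)\Big).$$

For fixed $x$, the numbers $y_0(x),\dots,y_{2d}(x)$ are equally spaced modulo $1$, with spacing $\delta$. At most one of them has fractional part above $1-\delta$. Since $X$ has $d$ entries, all its digits are extracted correctly for at least $d+1$ indices $i$.

For each such index, $\sum_q\varphi_i(X_q)=\Phi(w)$ for some $w$ with $\|[w]-X\|_\infty\le2A^{-T}$. By (6) and the Lipschitz continuity of $f$, the corresponding value of $H$ is $f(X)+O(\epsilon)$. An interval that contains $d+1$ of $2d+1$ numbers contains their median. Thus $\|g-f\|_\infty=O(\epsilon)$.

The median is the maximum, over all sets of $d+1$ indices, of the minimum over the set, so it is cheap. Hence $g(X)=\psi(\sum_q\varphi(X_q))$, where $\varphi=(\varphi_0,\dots,\varphi_{2d})$ and $\psi$ are both cheap.

It remains to bring the parameters into $[-1,1]$. Suppose a cheap network has $L'$ affine layers and parameters bounded by $A^c$, where $c=O(1)$ is an integer. Divide each $W_i$ by $A^c$ and each $b_i$ by $A^{ci}$. By positive homogeneity of $\sigma$, this divides the output by $A^{cL'}$. Restore each of the $O(1)$ outputs by applying $cL'$ times the network
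$$y\mapsto\sum_{k=1}^A\{\sigma(y)-\sigma(-y)\}=Ay,$$
whose $4A$ nonzero parameters are all $\pm1$.

Applying this to $\varphi$ and $\psi$ shows that $g\in\mathcal F(C_1A^r,L_0,1)$ for some constants $C_1$ and $L_0$. For large $S$, choose $A=\lfloor(S/C_1)^{1/r}\rfloor$. Then $\epsilon=O\big((S\log S)^{-\beta/d}\big)$. ∎

### B.3 Estimation Error

**Lemma 4 (Covering).** For $2\le S\le n$, there is a set $\mathcal G\subset\mathcal F(S,L,B)$ with $\log|\mathcal G|=O(S\log n)$ such that every member of $\mathcal F(S,L,B)$ is within $1/n$ of $\mathcal G$ in the supremum norm.

*Proof.* A hidden unit or pooled coordinate with no nonzero incoming weight or bias is identically zero. After deleting or adding such units, we may assume that all hidden layers and the pooled vector have width $S$. For each of the $O(1)$ pairs of depths, a function $f_\theta$ in the class is then described by a vector $\theta\in[-B,B]^P$ with $P=O(S^2)$ and at most $2S$ nonzero entries.

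For any $\theta\in[-B,B]^P$, each of the $O(1)$ affine layers has Lipschitz constant $O(S)$ in $\|\cdot\|_\infty$, and pooling has Lipschitz constant $N$. All intermediate values are therefore bounded by $S^{O(1)}$. Changing the parameters of one layer by at most $\zeta$ changes the output of that layer, and hence the final output, by at most $S^{O(1)}\zeta$. Changing one layer at a time gives
$$\|f_\theta-f_{\theta'}\|_\infty\le\Lambda\|\theta-\theta'\|_\infty,\qquad\Lambda=S^{O(1)}.$$

Cut $[-B,B]$ into intervals of length at most $1/(n\Lambda)$. Group the parameter vectors of members of the class by their depths, their support, and the intervals that contain their nonzero entries. The number of groups is
$$O\big((P+1)^{2S}(2Bn\Lambda+1)^{2S}\big).$$
Let $\mathcal G$ contain one function from each group. ∎

For $g,g'\in\mathcal F$, Assumption 2 gives
$$|U_g|\le4J^2,\qquad\mathbb EU_g^2\le16J^2\mathcal E(g),\qquad|U_g-U_{g'}|\le4J\|g-g'\|_\infty.\tag{7}$$
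Put $\lambda=1/(32J^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb Ee^{-\lambda U_g}\le e^{-\lambda\mathcal E(g)/2},\qquad\mathbb Ee^{\lambda U_g}\le e^{3\lambda\mathcal E(g)/2}.$$
By independence and Markov's inequality, for every $s>0$ each of the events
$$\mathcal E(g)-2\mathcal E_n(g)>\frac{64J^2s}n,\qquad2\mathcal E_n(g)-3\mathcal E(g)>\frac{64J^2s}n$$
has probability at most $e^{-s}$.

Take $\mathcal G$ from Lemma 4 with $S=S_n$, for $n$ large. Apply the first bound to every $g\in\mathcal G$ with $s=\log|\mathcal G|+t$, and the second to $f_n$ with $s=t$. By the last inequality in (7), the supremum in (2) exceeds the maximum over $\mathcal G$ by at most $12J/n$. Thus, with probability at least $1-2e^{-t}$,
$$\mathcal E(\widehat f)\le3\|f_n-f^*\|_\infty^2+O\Big(\frac{S_n\log n+t}n\Big).\tag{8}$$

### B.4 Overall Order

Since $\mathcal E(\widehat f)\le4J^2$, we may enlarge $C$ and assume that $n$ is large. Choose $f_n$ by Theorem 1. Both $S_n\log S_n$ and $S_n\log n$ are of exact order $n^{d/(d+2\beta)}$. Therefore
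$$\|f_n-f^*\|_\infty^2=O\big((S_n\log S_n)^{-2\beta/d}\big)=O\big(n^{-\frac{2\beta}{d+2\beta}}\big),\qquad\frac{S_n\log n}n=O\big(n^{-\frac{2\beta}{d+2\beta}}\big).$$
Substituting into (8) proves Theorem 2. ∎

## C Proof of Theorem 3

We use Assouad's method. Constants here may also depend on the bounds on the density. Fix a nonzero smooth function $\kappa$, supported in $(0,1)^d$, whose derivatives of orders $0,\dots,\beta$ are bounded by $J/2$.

For an integer $k\ge N$, split $[0,1]^M$ into $k^M$ equal cubes. For each of the $\binom{k^M}N\ge k^d/N^N$ sets $Q$ of $N$ distinct cubes, let the matrix $a_Q$ list their lower corners in some order. Put
$$\kappa_Q(X)=k^{-\beta}\sum_{\varPi}\kappa\big(k(\varPi X-a_Q)\big).$$
The summands for different pairs $(Q,\varPi)$ have disjoint supports. Hence $\|\kappa_Q\|^2_{L_2(P_X)}\asymp k^{-2\beta-d}$. Also, for all signs $\omega_Q=\pm1$, the function $f_\omega=\sum_Q\omega_Q\kappa_Q$ is permutation invariant and lies in $\mathcal W^{\beta,\infty}_{J/2}$.

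Let $Y=\pm J$, with
$$\mathbb P(Y=J\mid X)=\frac12+\frac{f_\omega(X)}{2J}\in\Big[\frac14,\frac34\Big].$$
The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/\{p'(1-p')\}$. So two sign vectors that differ only at $Q$ give sample laws with divergence $O(nk^{-2\beta-d})$. Take $k=\lceil C_2n^{1/(d+2\beta)}\rceil$ with $C_2$ a large constant. By Pinsker's inequality, the two laws are then within $1/2$ in total variation.

Pointwise, $(\widetilde f-\kappa_Q)^2+(\widetilde f+\kappa_Q)^2\ge2\kappa_Q^2$. The expected losses of $\widetilde f$ on the support of $\kappa_Q$ under these two laws therefore sum to at least $\|\kappa_Q\|^2_{L_2(P_X)}$. Averaging over $\omega$ and summing over $Q$ gives an average risk of at least
$$\frac12\sum_Q\|\kappa_Q\|^2_{L_2(P_X)}\asymp k^{-2\beta}\asymp n^{-2\beta/(d+2\beta)}.$$
∎

## D Proof of the Corollaries

### D.1 Proof of Corollary 1

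Let $\eta>0$. The Weierstrass theorem, followed by averaging over permutations, gives an invariant polynomial $p$ with $\|p-f^*\|_\infty\le\eta$. For some $K\ge1$, we have $p/K\in\mathcal W_J^{\beta,\infty}$. Apply Theorem 1 to $p/K$ with size $\lfloor S/3\rfloor$, and follow the outer network by
$$y\mapsto\operatorname{clip}(Ky)=\sigma(Ky+J)-\sigma(Ky-J)-\sigma(J).$$
After each unit is split into identical smaller ones, this map has depth one, parameters in $[-1,1]$, and size independent of $S$. For large $S$, the composite therefore lies in $\mathcal F(S,L_0+2,1)$ and is within $2\eta$ of $f^*$. This proves the first claim.

The derivation of (8) did not use Assumption 3. Taking $t=\log n$ there proves the second claim. ∎

### D.2 Proof of Corollary 2

Repeat Appendix B with $d=M(N+1)$. Lemma 2 applies to $N+1$ columns because it does not use invariance. In Lemma 3, pass the digit column $w_0$ to $G$ as an additional argument, so that
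$$H(w_0,\Phi(w))=\max_\varPi G(w_0,\varPi w).$$
For each shift $i$, the outer network extracts $w_0$ from $X_0$ itself, and it multiplies the pooled mean by $N$. Both operations are cheap.

Each of the $d$ input entries still spoils at most one shift, so the median argument is unchanged. The $M$ additional inputs of $\psi$ affect only the constants in Lemma 4. Sections B.4 and D.1 then apply as written. ∎

## References

Dai, R., Wang, J., Zhou, F., Luo, S., Qin, Z., Shi, C. and Zhu, H. (2024). Causal deepsets for off-policy evaluation under spatial or spatio-temporal interferences. arXiv:2407.17910.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Han, J., Li, Y., Lin, L., Lu, J., Zhang, J. and Zhang, L. (2022). Universal approximation of symmetric and anti-symmetric functions. *Communications in Mathematical Sciences*, 20. arXiv:1912.01765.

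Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 3–86.

Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 5465–5506.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Ou, W. and Bölcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 1875–1897.

Segol, N. and Lipman, Y. (2020). On universal equivariant set networks. *International Conference on Learning Representations*. arXiv:1910.02421.

Siegel, J. W., Hordan, S., Lawrence, H., Syed, A. and Dym, N. (2026). Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

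Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, P., Yang, S., Li, S., Wang, Z. and Li, P. (2023). Polynomial width is sufficient for set representation with high-dimensional features. arXiv:2307.04001.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 103–114.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *Conference on Learning Theory*. arXiv:1802.03620.

Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R. and Smola, A. (2017). Deep sets. *Advances in Neural Information Processing Systems*, 30.
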